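# The price of substitutability in adaptive threshold sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive threshold gives unbiased sums if it is 1-substitutable, and it can be analyzed like a fixed threshold if it is substitutable. We ask how much variance the stronger property costs when the sample must satisfy a constraint. We first find the optimal 1-substitutable threshold for every downward-closed constraint. We then show that the worst-case price of substitutability on $n$ items is $\sqrt n$, up to a factor of $\sqrt{\log n}$ and one extra item. For some constraints, every substitutable threshold has $\Omega(\sqrt n)$ times the optimal variance, even if it may keep an extra item. For every constraint, some substitutable threshold with one extra item has $O(\sqrt{n\log n})$ times the optimal variance. For thresholds that are lowered step by step, the price is exactly $\Theta(\sqrt n)$ and no extra item is needed.

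## 1 Introduction

A sample usually has to obey a constraint. It may need to fit in memory, respect a quota for each stratum, or meet several such requirements at once. Adaptive threshold sampling enforces a constraint by giving each item a random priority and keeping the items whose priorities fall below thresholds that depend on all the priorities.

Ting [16] identified two conditions under which such a sample is easy to analyze. Under *1-substitutability*, the Horvitz–Thompson (HT) estimator of a sum is unbiased. Under the stronger condition of *substitutability*, estimators involving several items at a time, such as variance estimators and U-statistics, can also be taken unchanged from Poisson sampling. That work shows how to verify the conditions for a given threshold. It does not say which threshold is best for a constraint, or what a designer gives up by insisting on the stronger condition.

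We answer both questions. The first has a short answer. The variance of a 1-substitutable rule is the expectation of a cost charged to the items it discards, so the best rule discards a set of minimum cost. For a bound on the sample size this rule is priority sampling, and substitutability is free.

Our main result is that in general the price is about $\sqrt n$. For the lower bound, we build a constraint that can be met by discarding any one of exponentially many blocks of items. The optimal rule finds a block that happens to be cheap, and we show that a substitutable rule cannot.

The upper bound rests on a statement about Poisson sampling that may be useful elsewhere. For every downward-closed constraint, there are *fixed* thresholds that satisfy it with probability $0.99$ and whose variance is within $O(\sqrt{n\log n})$ of the optimal adaptive rule. A stopping rule turns these into a substitutable threshold that never exceeds the constraint by more than one item.

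Finally, we show that the lower bound is not an artifact of the formal definition. Rules that lower thresholds one step at a time need not be substitutable, but they support the same estimators. We prove that their price is $\Theta(\sqrt n)$.

### 1.1 Related work

Optimality has mainly been studied for a fixed sample size. Priority sampling [5] has unbiased, uncorrelated weights. Szegedy [14] proved that with one extra item its total variance is no larger than that of any unbiased scheme; see also [3, 15]. Rank conditioning [2] and the 1-goodness condition for a common threshold [4] are precursors of 1-substitutability. We know of no earlier separation between the variances achievable under the two conditions of [16], and no sublinear upper bound on their ratio.

Our formula for the optimal rule is Myerson's argument for optimal auctions [12], with thresholds in place of critical prices. Auction theory and the HT estimator were combined earlier for the different problem of buying survey data [13]. The step-by-step rules of Section 5 correspond to clock auctions [10]. Their welfare loss was studied in [6] and was recently shown to be $\Theta(\log n/\log\log n)$ [1], with a lower bound that also uses a random constraint. Welfare is the value that is kept, whereas variance is the value that is discarded, so those bounds do not determine ours.

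Several techniques are borrowed. Building a non-adaptive strategy from an independent run of an adaptive one is common in stochastic probing [9]. Our comparison of a planted sample with a product measure is in the spirit of [11]. The stopping rule in Section 4.4 has the form of Wegman's adaptive sampling [8]. The bookkeeping in Section 5.2 follows the online matching argument for expanders in [7].

## 2 Thresholds and their variance

### 2.1 Rules and constraints

There are $n\ge2$ items with values $x_i>0$ and independent priorities $U_i\sim \mathit{Uniform}(0,1)$. Other continuous priority distributions reduce to this case by applying their CDFs. A rule is a measurable map $T:(0,1)^n\to[0,1]^n$. Its sample is $S(u)=\{i:u_i<T_i(u)\}$, and $D(u)=[n]\setminus S(u)$ is its discard set. Write $Z_i=1(i\in S)$. The HT weight $W_i$ is $1/T_i$ for sampled items and $0$ otherwise.

Following [16], the rule is *substitutable* if for all $u$ and all $\lambda\subseteq S(u)$,
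$$T_j(u)=\inf\{T_j(r): r_{-\lambda}=u_{-\lambda}\}\qquad\text{for all } j\in\lambda. \tag{1}$$
Equivalently, changing the priorities of sampled items never lowers the threshold of any of them. The rule is *1-substitutable* if (1) holds whenever $|\lambda|=1$.

For a 1-substitutable rule, replacing $T_i$ by its infimum over $u_i$ changes neither $S$ nor $W$, and it preserves substitutability. We therefore take $T_i$ to be a function of $u_{-i}$. Conversely, every rule of this form is 1-substitutable. Its *total variance* is
$$V(T)=\sum_i x_i^2\,\mathbb E\left(\frac1{T_i}-1\right).$$
If this is finite, then $T_i>0$ almost surely, $\mathbb E(W_i\mid U_{-i})=1$, and $V(T)=\sum_i \mathrm{Var}(x_iW_i)$. This is the criterion used in [5, 14]. Whatever the covariances are, it equals the mean squared error of the HT estimate of $\sum_i\pm x_i$, averaged over all signs.

A *constraint* is a nonempty family $\mathcal F$ of feasible sets that is closed under taking subsets. A rule *satisfies* $\mathcal F$ if $S\in\mathcal F$ almost surely. We write $\mathcal F^+$ for the family of sets that become feasible after removing at most one item.

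### 2.2 The optimal threshold

Let $q_i=x_i/U_i$, and call $q_i^2$ the *cost* of discarding item $i$.

**Lemma 1.** *For every 1-substitutable rule, $V(T)=\mathbb E\sum_{i\in D}q_i^2$.*

*Proof.* Condition on $U_{-i}$ and use $\int_{T_i}^1u^{-2}\,du=1/T_i-1$. ∎

**Theorem 2.** *The minimum total variance of a 1-substitutable rule satisfying $\mathcal F$ is*
$$V^*=\mathbb E\,c(U),\qquad c(U)=\min\Big\{\sum_{i\in D}q_i^2:[n]\setminus D\in\mathcal F\Big\}.$$

*Proof.* Lemma 1 shows that no rule does better. The minimizer $D^*$ is almost surely unique. Let $a_i$ be the least cost of an admissible discard set that omits $i$, or $\infty$ if there is none. Let $a_i'$ be the least cost of one that contains $i$, not counting $q_i^2$. Both depend only on $U_{-i}$, and $a_i\ge a_i'$. Almost surely, $i\notin D^*$ exactly when $q_i^2>a_i-a_i'$. So the thresholds $T_i=\min\{1,x_i/\sqrt{a_i-a_i'}\}$ discard exactly $D^*$. ∎

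From now on we assume $0<V^*<\infty$, since otherwise there is nothing to compare. Every pair of items is then feasible, because $\mathbb E\min(q_i,q_j)^2=\infty$.

#### 2.2.1 Example: Fixed and variable item sizes

If $\mathcal F$ consists of the sets of size at most $k$, the optimal rule keeps the $k$ largest $q_i$. This is priority sampling, which is substitutable. Thus no choice of priority distributions and 1-substitutable per-item thresholds improves on it for any data set.

The situation changes under a memory budget. Take four items with $x_i=1$ and sizes $2,2,1,1$, and let the budget be $4$. For costs $(100,6,4,4)$, the optimal sample is $\{1,3,4\}$. If the last cost drops to $1.5$, it becomes $\{1,2\}$. Changing the priority of item 4 has evicted item 3, so the optimal rule is not substitutable.

### 2.3 Forcing an item into the sample

Let $S^i$ be the sample obtained after replacing $U_i$ by a number in $(0,T_i)$. Our lower bound uses substitutability only through the next lemma.

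**Lemma 3.** *Let $T$ be substitutable with $V(T)<\infty$. Then:*

*(a) $S^i$ depends only on $U_{-i}$, and $i\in S^i\subseteq S\cup\{i\}$.*

*(b) $\mathbb E\,h(S^i)=\mathbb E\,W_ih(S)$ for every function $h$.*

*(c) $\mathbb E\,W_iW_j\le1$ for $i\ne j$.*

*Proof.* Item $i$ belongs to $S^i$. By (1), changing its priority cannot evict any other member of $S^i$. Changing it back to $U_i$ gives $S^i\subseteq S\cup\{i\}$. Moving it between two values in $(0,T_i)$ shows that the choice of value does not matter. This proves (a).

Part (b) follows from $W_ih(S)=W_ih(S^i)$ and $\mathbb E(W_i\mid U_{-i})=1$.

For (c), fix the other priorities, and let $\alpha_i,\alpha_j$ be the infima of $T_i,T_j$ over $(u_i,u_j)$. By (1), whenever both items are sampled, $(u_i,u_j)\in(0,\alpha_i)\times(0,\alpha_j)$ and $W_iW_j=1/(\alpha_i\alpha_j)$. ∎

## 3 Lower bound for substitutable thresholds

In this section $x_i=1$ for all $i$, $n$ is large, and $s$ is the largest multiple of $16$ with $s\le\sqrt n/144$. Every cost is at least $1$, so Lemma 1 gives $\mathbb E|D|\le V(T)$.

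### 3.1 A hard constraint

Given a family of subsets of $[n]$, called *blocks*, declare a sample feasible if its discard set contains a block or has at least $s^2$ items. This is a downward-closed constraint.

**Lemma 4.** *There is a family of blocks such that any $m\le s$ of them cover at least $3ms/4$ items, and $V^*\le5s$.*

*Proof.* Draw $3^s$ blocks independently, each being the set of values of $s$ independent uniform draws from $[n]$. Among the draws for $m\le s$ given blocks, each repeats an earlier one with conditional probability at most $s^2/n\le12^{-4}$. The probability of at least $ms/4$ repeats is therefore at most $2^{ms}12^{-ms}$. There are at most $3^{ms}$ choices of blocks, so the covering property fails with probability at most $\sum_{m\ge1}2^{-ms}\le 2^{1-s}$.

Call an item cheap if $U_i\ge1/2$. By Hoeffding's inequality, at least $0.4n$ items are cheap except with probability $e^{-n/50}$. When this holds, each random block is entirely cheap with probability at least $0.4^s$. For a given family, let $\delta$ be the probability over $U$ that no block is entirely cheap. Its mean over families is at most $e^{-n/50}+\exp(-1.2^s)$. By Markov's inequality, for large $n$ some family has both the covering property and $\delta\le s^{-4}$.

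A cheap block costs at most $4s$. If there is none, discard the $s^2$ items with the largest priorities. This costs at most $s^2/\xi^2$, where $\xi$ is the $s^2$-th largest priority. Since $\xi\sim\mathit{Beta}(n-s^2+1,s^2)$,
$$\mathbb E\,\xi^{-4}=\prod_{l=1}^4\frac{n+1-l}{n-s^2+1-l}\le16.$$
The Cauchy–Schwarz inequality gives $V^*\le4s+4s^2\sqrt\delta\le5s$. ∎

### 3.2 Counting nearly discarded blocks

Suppose a block has $j$ sampled items. Forcing in one more of its items leaves it with at most $j+1$, and there are about $s$ ways to do this. By Lemma 3(b), blocks with at most $j+1$ sampled items must therefore be more common or carry large weights. If the variance is small, iterating this produces more nearly discarded blocks than the discard set can hold.

**Theorem 5.** *For the constraint of Lemma 4, every substitutable rule satisfying $\mathcal F^+$ has $V(T)>s^2/256$. In particular, $V(T)=\Omega(\sqrt n)\,V^*$.*

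*Proof.* Suppose $V=V(T)\le s^2/256$. Let $\ell_j(S)$ be the number of blocks with at most $j$ items in $S$, and let $N_j(S)$ be their union. Define
$$g(S)=\Big(1-\frac{2|D|}{s^2}\Big)^+,\qquad L_j=\mathbb E\,g(S)\ell_j(S).$$
Let $j\le s/4$. Any $m\le s$ of these blocks cover at least $3ms/4-mj\ge ms/2$ discarded items. Hence, when $g(S)>0$, we have $\ell_j<s$ and
$$\ell_j\le 2|D|/s,\qquad |N_j|\ge 3s\ell_j/4. \tag{2}$$

We first bound the effect of forcing on $g$. By Lemma 3(c), $\sum_i(1-W_i)$ has second moment at most $V$. Lemma 3(b) then gives
$$\sum_i\mathbb E\big(g(S)-g(S^i)\big)=\mathbb E\Big[g(S)\sum_i(1-W_i)\Big]\le\sqrt V.$$
By Lemma 3(a), $g(S^i)-g(S)\le 2s^{-2}\,1(i\in D)$. Therefore
$$\sum_i\mathbb E\big(g(S)-g(S^i)\big)^+\le\sqrt V+2V/s^2\le s/8. \tag{3}$$

Lemma 3(a) also shows that $i\in N_j(S)$ implies $i\in N_{j+1}(S^i)$. Thus
$$g(S)\,1\big(i\in N_j(S)\big)\le g(S^i)\,1\big(i\in N_{j+1}(S^i)\big)+\big(g(S)-g(S^i)\big)^+.$$
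Sum over $i$, take expectations, and apply (2), (3) and Lemma 3(b):
$$\frac{3s}4L_j\le\mathbb E\Big[g(S)\sum_{i\in S\cap N_{j+1}}W_i\Big]+\frac s8.$$
The sum has at most $(j+1)\ell_{j+1}$ terms. Writing $W_i=1+(W_i-1)$ and using Cauchy–Schwarz with $g^2\le g$, we obtain
$$\frac{3s}4L_j\le(j+1)L_{j+1}+\sqrt{(j+1)L_{j+1}V}+\frac s8. \tag{4}$$

We show by downward induction that $L_j\le j/2$ for $1\le j\le s/16$. For $j=s/16$, (2) gives $L_j\le2V/s\le s/128$. Now let $1\le j<s/16$ and assume $L_{j+1}\le(j+1)/2$. Since $j+1\le\min(2j,s/16)$, the right side of (4) is at most
$$\frac{js}{16}+\frac{\sqrt2\,js}{16}+\frac s8\le\frac{3js}8,$$
which completes the induction. In particular, $L_1\le1/2$.

On the other hand, suppose $S\in\mathcal F^+$ and $g(S)>0$. Then $|D|+1<s^2$, so some block has at most one sampled item. Hence $L_1\ge\mathbb E\,g(S)\ge1-2V/s^2>1/2$, a contradiction. ∎

## 4 Upper bound for substitutable thresholds

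We return to arbitrary values and constraints. In Sections 4.1–4.3, $D$ and $Z_i$ refer to the optimal rule. Put $v_i=\mathbb E\,q_i^2(1-Z_i)$, so that $\sum_iv_i=V^*$ and $P(i\in D)\le v_i/x_i^2$.

### 4.1 Basic overview

Run the optimal rule once, and use its discard set $D$ to design a fresh Poisson sample. If the items of $D$ get sampling rate zero, that sample is always feasible, but its variance is infinite. We gradually raise the rates on $D$ while halving the rates elsewhere.

Changing the rate of item $i$ affects feasibility only when $i$ is *pivotal*, meaning that the sample is feasible but would not be if $i$ were added. We choose the rates so that the Poisson sample carries little information about the priorities that produced $D$. It then cannot tell which items had very small priorities, and the optimal rule nearly always keeps those. So pivotal items often lie outside $D$, where the rates are falling. This offsets the effect of the rising rates on $D$.

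### 4.2 An information inequality

The following lemma makes this precise. Mutual information $I$ is measured in nats.

**Lemma 6.** *Let $\rho\ge2$. Let $Y$ be a finite random variable whose conditional law given $U$ depends only on $D$, with $I(D;Y)\le2n/\rho$. For any sets $E_1,\dots,E_n$, put $o_i=P(Y\in E_i\mid D)$. Then for every $\sigma>0$,*
$$\sigma\,\mathbb E\sum_{i\in D}x_i\sqrt{o_i}\ \le\ 32V^*+24\sigma^2\,\mathbb E\sum_{i\notin D}o_i+32\sigma^2\,\frac{n\log_2\rho}{\rho}.$$

*Proof.* Let $Y_1,Y_2,\dots$ be conditionally independent copies of $Y$ given $U$. Throughout, $k$ ranges over $2,4,8,\dots$. Put $I_{ik}=I(U_i;Y_1,\dots,Y_k)$. The $U_i$ are independent, the copies are conditionally independent, and $D$ takes at most $2^n$ values. Hence
$$\sum_iI_{ik}\le I(U;Y_1,\dots,Y_k)=I(D;Y_1,\dots,Y_k)\le\min\{2kn/\rho,\ n\}.$$
Using the first bound for $k\le\rho$ and the second for $k>\rho$ gives
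$$\sum_k\sum_i\frac{I_{ik}}k\le\frac{2n\log_2\rho}\rho+\frac{2n}\rho\le\frac{4n\log_2\rho}\rho. \tag{5}$$

Let $G_{ik}$ be the event that at least two of $Y_1,\dots,Y_k$ lie in $E_i$. Its conditional probability given $U$ is $\gamma_k(o_i)$, where $\gamma_k(o)=P(\mathit{Binomial}(k,o)\ge2)$. For $o\in[0,1]$,
$$\sum_k\frac{\gamma_k(o)}k\le3o,\qquad\sum_k\frac{\gamma_k(o)}{\sqrt k}\ge\frac{\sqrt o}4. \tag{6}$$
The first bound follows from $\gamma_k(o)\le\min\{1,(ko)^2/2\}$ by splitting the sum at $k=1/o$. For the second, take the term with $2/o\le k<4/o$. That binomial has mean at least $2$, hence median at least $2$, so $\gamma_k(o)\ge1/2$.

Set $\tau_k=\sigma/\sqrt k$. By (6),
$$\frac\sigma4\,x_i\,\mathbb E\big[(1-Z_i)\sqrt{o_i}\big]\le\sum_kx_i\tau_k\,P(G_{ik},\,i\in D). \tag{7}$$
The terms with $\tau_k<x_i$ sum to at most $x_i^2P(i\in D)/(1-2^{-1/2})\le4v_i$.

If $\tau_k\ge x_i$, the event $H=\{q_i>\tau_k\}$ has probability $x_i/\tau_k$. We use the Donsker–Varadhan inequality $\mathrm{KL}(P\|Q)\ge\mathbb E_P\psi-\log\mathbb E_Qe^\psi$. Apply it to the joint law of $U_i$ and $(Y_1,\dots,Y_k)$ and the product of their marginals, with $\psi=-1_H1_{G_{ik}}$. This gives
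$$I_{ik}\ge-P(H\cap G_{ik})+(1-e^{-1})P(H)P(G_{ik}).$$
Multiply by $2\tau_k^2$, and split $H\cap G_{ik}$ according to whether $i\in D$:
$$x_i\tau_kP(G_{ik})\le2\tau_k^2\Big[P(q_i>\tau_k,\ i\in D)+P(G_{ik},\ i\notin D)+I_{ik}\Big].$$
Now sum over these $k$. Since $\sum_k\tau_k^2\,1(q_i>\tau_k)\le2q_i^2$, the first term contributes at most $4v_i$. By (6), the second contributes at most $6\sigma^2\,\mathbb EZ_io_i$. The right side of (7) is thus at most
$$8v_i+6\sigma^2\,\mathbb EZ_io_i+2\sigma^2\sum_kI_{ik}/k.$$
Multiply by $4$, sum over $i$, and apply (5). ∎

### 4.3 Fixed thresholds

**Theorem 7.** *For every $\rho\ge2$ there are fixed thresholds $t\in(0,1]^n$ such that*
$$V(t)\le6148\,\rho V^*,\qquad P\big(\{i:U_i<t_i\}\notin\mathcal F\big)\le\frac{3n\log_2\rho}{\rho^2}.$$

*Proof.* For rates $\mu\in[0,\infty)^n$, let $A(\mu)$ contain each item $i$ independently with probability $1-e^{-\mu_i}$. Let $f(\mu)=P(A(\mu)\notin\mathcal F)$. Conditioning on the other items shows that
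$$\partial_if(\mu)=P\big(A(\mu)\in E_i\big),\qquad E_i=\{A\in\mathcal F:A\cup\{i\}\notin\mathcal F\}.$$
Define $\phi_i=\min\{1,(v_i+V^*/n)/x_i^2\}$ and $p_i=1/(\rho\phi_i)$. Since $P(i\in D)\le\phi_i\le 1$,
$$p_i\ge\frac1\rho,\qquad\sum_i\frac{x_i^2}{p_i}\le2\rho V^*,\qquad\mathbb E\sum_{i\in D}p_i\le\frac n\rho. \tag{8}$$

Fix $\Lambda>0$. For each possible value of $D$, define a path $\mu(r)$ for $0\le r\le1$ as follows, writing $o_i(r)=\partial_if(\mu(r))$. For $i\notin D$, let $\mu_i(r)=(2-r)p_i$. For $i\in D$, let
$$\mu_i(0)=0,\qquad\mu_i'(r)=\left(\frac1{p_i}+\frac{\sqrt{\Lambda o_i(r)}}{x_i}\right)^{-1}.$$
The right side is a continuous function of $\mu$ with values in $(0,p_i]$. By Peano's theorem a solution exists on $[0,1]$, and we fix one for each $D$.

The set $A(\mu(0))$ avoids $D$, so $f(\mu(0))=0$. For $i\in D$ we have $\Lambda o_i\mu_i'\le x_i\sqrt{\Lambda o_i}$. The chain rule and $p_i\ge1/\rho$ give
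$$\Lambda f(\mu(1))\le\int_0^1\Big[\sum_{i\in D}x_i\sqrt{\Lambda o_i}-\frac\Lambda\rho\sum_{i\notin D}o_i\Big]dr.$$
For $i\notin D$ we have $\mu_i(1)=p_i$. For $i\in D$, Jensen's inequality gives
$$\frac{x_i^2}{\mu_i(1)}\le\int_0^1\frac{x_i^2}{\mu_i'}\,dr=\frac{x_i^2}{p_i}+\int_0^1x_i\sqrt{\Lambda o_i}\,dr.$$
Adding these bounds and using (8),
$$\sum_i\frac{x_i^2}{\mu_i(1)}+\Lambda f(\mu(1))\le2\rho V^*+\int_0^1\Big[2\sqrt\Lambda\sum_{i\in D}x_i\sqrt{o_i}-\frac\Lambda\rho\sum_{i\notin D}o_i\Big]dr. \tag{9}$$

Now let $D$ be random and fix $r$. Given $D$, draw $Y=A(\mu(r))$ with fresh randomness. We can generate $Y$ as the support of independent Poisson variables with means $\mu_i(r)$. Compare their law with that of independent Poisson variables with means $(2-r)p_i$, which does not depend on $D$. The means agree outside $D$, and $\mu_i(r)\le p_i\le(2-r)p_i$ on $D$. For means $a\le b$, the KL divergence between Poisson laws is $a\log(a/b)-a+b\le b$. Mutual information is at most the average divergence from any fixed law, so by (8),
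$$I(D;Y)\le\mathbb E\sum_{i\in D}2p_i\le2n/\rho.$$

Apply Lemma 6 with $\sigma=\sqrt\Lambda/(48\rho)$, and multiply its conclusion by $96\rho$:
$$2\sqrt\Lambda\;\mathbb E\sum_{i\in D}x_i\sqrt{o_i}\le3072\,\rho V^*+\frac\Lambda\rho\,\mathbb E\sum_{i\notin D}o_i+\frac{4\Lambda n\log_2\rho}{3\rho^2}.$$
The middle term cancels the negative term in the expectation of (9). Hence, for some value of $D$,
$$\sum_i\frac{x_i^2}{\mu_i(1)}+\Lambda f(\mu(1))\le3074\,\rho V^*+\frac{4\Lambda n\log_2\rho}{3\rho^2}.$$
Choose $\Lambda$ so that the two terms on the right are equal, and set $t_i=1-e^{-\mu_i(1)}$. Both claims follow, since $1/t_i-1\le1/\mu_i(1)$. ∎

### 4.4 From fixed to substitutable thresholds

It remains to enforce the constraint on every draw. We lower the thresholds along a fixed schedule until the sample fits. The extra item ensures that no single priority can keep this process running.

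**Theorem 8.** *For all values and constraints, there is a substitutable rule satisfying $\mathcal F^+$ with $V(T)=O(\sqrt{n\log n})\,V^*$. The implied constant is absolute.*

*Proof.* For $m\ge0$, let $\rho_m=2^{m+1}\sqrt{n\log_2n}$, and let $t^{(m)}$ be given by Theorem 7 with $\rho=\rho_m$. Let $\bar t^{(m)}$ be the coordinatewise minimum of $t^{(0)},\dots,t^{(m)}$, and put $A_m=\{i:U_i<\bar t^{(m)}_i\}$. The rule uses the thresholds $\bar t^{(M)}$, where $M$ is the first $m$ with $A_m\in\mathcal F^+$. If there is no such $m$, it uses thresholds $0$.

Changing the priorities of sampled items can only shrink the set $A_m$ at $m=M$. The rule then stops no later, so no threshold decreases. This proves (1).

Let $N$ be the first $m$ with $A_m\in\mathcal F$. By Theorem 7, $P(N>m)\le3n\log_2\rho_m/\rho_m^2$. Whatever value replaces $U_i$, the set at stage $N$ is contained in $A_N\cup\{i\}\in\mathcal F^+$. So even after taking the infimum over $u_i$ as in Section 2.1, we have $T_i\ge\bar t^{(N)}_i$. Thus $1/T_i-1\le\sum_{m\le N}(1/t_i^{(m)}-1)$, and
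$$V(T)\le\sum_{m\ge0}P(N\ge m)\,V(t^{(m)})\le6148\,V^*\Big(\rho_0+6n\sum_{m\ge0}\frac{\log_2\rho_m}{\rho_m}\Big).$$
The last sum equals $2(\log_2\rho_0+1)/\rho_0$, so the bracket is at most $20\sqrt{n\log_2n}$. ∎

Once the schedule is known, this sample can be drawn in one pass by advancing $m$ whenever the stored items violate $\mathcal F^+$. Theorems 5 and 8 together give our main result.

**Corollary 9.** *Let $\Gamma(n)$ be the supremum, over values and constraints on $n$ items, of $\inf_TV(T)/V^*$, where $T$ ranges over substitutable rules satisfying $\mathcal F^+$. Then $\Gamma(n)=\Omega(\sqrt n)$ and $\Gamma(n)=O(\sqrt{n\log n})$.*

## 5 Descending thresholds

Condition (1) is not the only way to justify reusing Poisson estimators. We now extend the stopping time construction of [16] by giving each item its own threshold.

A *descending rule* starts with all thresholds equal to $1$. At each step it lowers the threshold $t_i$ of one surviving item to a positive value, and it discards the item if $U_i\ge t_i$. Its choices, including when to stop, may depend only on the history, which includes the priorities of the discarded items. It must stop almost surely. Given the history at a stopping time, the surviving priorities are independent and uniform on the intervals $(0,t_i)$.

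For a set $\lambda$, consider the run in which the items of $\lambda$ are never discarded, and let $T^\lambda$ be its limiting thresholds. These depend only on $U_{-\lambda}$. The true run agrees with this one until it discards an item of $\lambda$. So, almost surely, $\lambda\subseteq S$ exactly when $U_i<T_i^\lambda$ for all $i\in\lambda$, and in that case $T^\lambda$ gives the final thresholds.

Taking singletons shows that a descending rule is 1-substitutable with $T_i=T_i^{\{i\}}$, so Lemma 1 applies. For a set $\lambda$ of survivors at a stopping time, integrating over $U_\lambda$ gives
$$\mathbb E\Big(\prod_{i\in\lambda}t_iW_i\ \Big|\ \text{history}\Big)=P\big(T_i^\lambda>0\text{ for all }i\in\lambda\ \big|\ \text{history}\big)\le1. \tag{10}$$

### 5.1 A rule with no extra item

**Theorem 10.** *For all values and constraints, there is a descending rule satisfying $\mathcal F$ such that $V(T)\le16\sqrt n\,V^*$ and $\mathbb E\prod_{i\in\lambda}W_i=1$ for every $\lambda\in\mathcal F$.*

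In particular, its weights are uncorrelated, and every pseudo-HT estimator $\sum_{\lambda\in\mathcal F}h_\lambda(x_\lambda)\prod_{i\in\lambda}W_i$ is unbiased.

*Proof.* Call $y_i=x_i/t_i$ the *level* of item $i$. Survivors have $q_i>y_i$. If a survivor's level is raised from $y$ to $z$, it survives with probability $y/z$, and the expected cost incurred is $\int_y^zq^2\,yq^{-2}\,dq\le yz$.

Let $c_0$ be the minimum of $\sum_{i\in D}x_i^2$ over admissible discard sets, so that $0<c_0<c(U)$. In phase $m=1,2,\dots$, put $C=2^mc_0$ and $\theta^2=2C/\sqrt n$. First raise every survivor whose level is below $\theta$ to level $\theta$. Then repeat the following attempt.

1. Find a set $B$ of survivors with $\sum_{i\in B}y_i^2\le C$ whose removal leaves a feasible set. If there is none, go to the next phase.
2. Raise the items of $B$ to level $2C/\theta$. Stop if none of them survives.

The initial raise costs at most $n\theta^2$. Afterwards all levels are at least $\theta$, so $\sum_{i\in B}y_i\le C/\theta$. An attempt therefore fails with conditional probability at most $1/2$, and its conditional expected cost is at most $2C^2/\theta^2$. Given that a phase is reached, its expected cost is at most
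$$n\theta^2+4C^2/\theta^2=4C\sqrt n.$$

An item that survives an attempt has level above $C/\theta$, so it is not chosen again in that phase. Each phase is thus finite. If $C\ge c(U)$, the survivors in $D^*$ are always a valid choice of $B$, and the rule stops in that phase. Hence a phase is reached only if $C<2c(U)$. These values of $C$ sum to at most $4c(U)$, and Lemma 1 gives $V(T)\le16\sqrt n\,V^*$.

Finally, suppose the items of $\lambda\in\mathcal F$ are never discarded. The survivors outside $\lambda$ are a valid choice of $B$ once $C\ge\sum_{i\notin\lambda}q_i^2$. That run therefore stops after finitely many steps, and (10) at time zero gives $\mathbb E\prod_{i\in\lambda}W_i=1$. ∎

### 5.2 A matching lower bound

**Theorem 11.** *For the instance of Lemma 4, every descending rule satisfying $\mathcal F$ has $V(T)\ge s^2/18=\Omega(\sqrt n)\,V^*$.*

*Proof.* Assume $V=V(T)<\infty$. As the rule runs, we keep a list $\mathcal L$ of at most $s$ blocks. When a block is listed, we *reserve* $s/4$ of its surviving items for it. Call an item *free* if it is neither discarded nor reserved. We maintain the following invariant.

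> Every family $\mathcal G$ of unlisted blocks with $|\mathcal G|+|\mathcal L|\le s$ covers at least $|\mathcal G|s/4$ free items.

It holds initially by Lemma 4. Before each step, as long as some nonempty $\mathcal G$ attains equality, use Hall's theorem to partition its free items into sets of size $s/4$, one inside each of its blocks. Reserve these sets and add $\mathcal G$ to $\mathcal L$. The invariant for another family $\mathcal G'$ then follows from the earlier invariant for $\mathcal G\cup\mathcal G'$. Once no family attains equality, the next step discards at most one item, so the invariant survives it.

Listed blocks contain no free items. At the end of the run, Lemma 4 therefore gives $3|\mathcal L|s/4\le|D|+|\mathcal L|s/4$. Suppose $|D|<s^2/2$. Then $|\mathcal L|<s$, so every unlisted block has a free item. By feasibility $D$ contains a block, which must be listed. Thus some reserved set is entirely discarded.

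Consider a set $Q$ at the moment it is reserved, and condition on the history. Since $T_i>0$ almost surely, (10) shows that the variables $t_iW_i-1$ for $i\in Q$ have mean zero and nonpositive covariances. Their variances are
$$\mathbb E(t_i/T_i-1\mid\text{history})\le\mathbb E(1/T_i-1\mid\text{history}).$$
Their sum equals $-s/4$ if $Q\subseteq D$. Chebyshev's inequality gives
$$P(Q\subseteq D\mid\text{history})\le\frac{16}{s^2}\sum_{i\in Q}\mathbb E(1/T_i-1\mid\text{history}).$$
The reserved sets are disjoint, so the probability that one of them is entirely discarded is at most $16V/s^2$. Also, $P(|D|\ge s^2/2)\le2V/s^2$. One of these two events must occur, so $1\le18V/s^2$. ∎

## 6 Future work and conclusion

The best 1-substitutable threshold for a constraint discards a set of minimum cost. Requiring a threshold that can be analyzed as if it were fixed is free under a bound on the sample size, but in general it can multiply the variance by order $\sqrt n$. This order is exact for descending rules. For substitutable rules with one extra item, it is exact up to $\sqrt{\log n}$.

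We have not determined whether the logarithm or the extra item in Theorem 8 is necessary. Without the extra item, our bounds for rules satisfying (1) are $\Omega(\sqrt n)$ and $n$. The latter comes from discarding items in increasing order of $q_i$ until the rest are feasible, since each discarded item then costs at most $c(U)$.

Our upper bounds use the whole instance and make no claim about running time, and our hard constraint is random. It would be useful to know the price for structured constraints, such as several simultaneous stratifications, and whether efficiently computable thresholds attain it.

## References

[1] M. Afshinmehr, J. Ascher, A. Ashuri, V. Gkatzelis, P. Mahmoudkhan, A. Rubinstein, and D. Schoepflin. Tight approximation bounds for clock auctions. arXiv:2612.15114, 2026.

[2] E. Cohen and H. Kaplan. Tighter estimation using bottom-k sketches. *PVLDB*, 2008.

[3] M. Daliri, J. Freire, C. Musco, A. Santos, and H. Zhang. Simple analysis of priority sampling. arXiv:2308.05907, 2023.

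[4] A. Dasgupta, K. Lang, L. Rhodes, and J. Thaler. A framework for estimating stream expression cardinalities. *ICDT*, 2016.

[5] N. Duffield, C. Lund, and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *Journal of the ACM*, 54(6), 2007.

[6] M. Feldman, V. Gkatzelis, N. Gravin, and D. Schoepflin. Bayesian and randomized clock auctions. arXiv:2202.09291, 2022.

[7] P. Feldman, J. Friedman, and N. Pippenger. Wide-sense nonblocking networks. *SIAM Journal on Discrete Mathematics*, 1(2), 1988.

[8] P. Flajolet. On adaptive sampling. *Computing*, 43(4), 1990.

[9] A. Gupta, V. Nagarajan, and S. Singla. Adaptivity gaps for stochastic probing: submodular and XOS functions. *SODA*, 2017.

[10] P. Milgrom and I. Segal. Clock auctions and radio spectrum reallocation. *Journal of Political Economy*, 128(1), 2020.

[11] E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik. A Bayesian proof of the spread lemma. *Random Structures & Algorithms*, 2025.

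[12] R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1), 1981.

[13] A. Roth and G. Schoenebeck. Conducting truthful surveys, cheaply. *EC*, 2012.

[14] M. Szegedy. The DLT priority sampling is essentially optimal. *STOC*, 2006.

[15] M. Szegedy and M. Thorup. On the variance of subset sum estimation. *ESA*, 2007.

[16] D. Ting. Adaptive threshold sampling. *SIGMOD*, 2022. arXiv:1708.04970.
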